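# Sparse level sets and the measurement cost of nonparametric matrix regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Level-set methods for matrix-valued predictors assume that each level set of the regression function is decided by a small submatrix, which may change with the level. The regression function can then depend on arbitrarily many entries. We ask how much of a new predictor must be measured to evaluate it. When the entries range over a product set, we show that one submatrix of the same size, chosen sequentially, gives the exact value. The same holds for principal submatrices of covariance and correlation matrices. For binary matrices we deduce the exact maximum number of active rows. When the level sets are only approximately sparse and the entries are independent, one submatrix attains squared error at most $25\varepsilon^{1/3}$, where $\varepsilon$ bounds the excess weighted classification risk averaged over levels. The exponent is optimal, and the bound involves neither the dimension nor the sparsity. With $k$ times the budget, the best exponent valid in general lies between $k/(k+2)$ and $k/(k+1)$. Finite-sample bounds are given for low-rank two-way sparse classifiers.

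**Keywords:** Matrix-valued predictors, level sets, sparsity, weighted classification, sequential measurement, decision trees.

## 1 Introduction

Suppose that a disease label is to be predicted from a brain connectivity matrix $X$. The manuscript *Nonparametric learning with matrix-valued predictors in high dimensions* (hereafter NLMP) estimates $p(X)=\mathbb P(y=1\mid X)$ by averaging $H$ weighted classifiers, one for each level $\pi$ in a grid. Each classifier uses a low-rank coefficient matrix with at most $s_1$ nonzero rows and $s_2$ nonzero columns. Lee, Li, Zhang and Wang (2021) develop this approach further. The underlying reduction goes back to Langford and Zadrozny (2005) and Wang, Shen and Liu (2008).

The model is flexible because the selected rows and columns may change with $\pi$. This freedom appears to undo the sparsity. Deciding whether a subject's risk exceeds one threshold takes a few brain regions, but the average of the classifiers involves every region selected at any threshold. How many regions must be measured to know the risk itself?

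If each classifier uses $s$ variables, the average uses up to $Hs$. For nested classifiers, bisection over the levels lowers this to about $s\log_2 H$, which still grows with the resolution. We show that on a product domain the answer is $s$. All nontrivial level sets share a variable. After it is measured, the levels still undecided share another, and the process ends inside the support of a single classifier.

Fitted classifiers are seldom exactly nested, and sparse models are seldom exactly true. We therefore prove stable versions for predictors with independent entries. If the classifiers cross with total probability $\beta$, one sequence of $s$ measurements predicts each of them with error at most $\sqrt\beta$. With $2s$ measurements the error is at most $2\beta$, and no smaller budget improves on the square root in general. These bounds lead to a sharp cube-root relation between classification risk and regression risk at budget $s$.

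The closest earlier results concern decision trees. Kalai (2007) studies functions with nested halfspace level sets, and trees with increasing leaf values. Our extremal example is such a tree. The certificate argument of Blum and Impagliazzo (1987) would give $O(s^2)$ measurements for binary predictors, and its approximate counterpart (Smyth, 2002) is also quadratic. Boolean functions of degree $s$ have $O(2^s)$ relevant variables (Chiarelli, Hatami and Saks, 2020, improving Nisan and Szegedy, 1994). Related structure theorems allow a fixed finite range (Dinur, Filmus and Harsha, 2017), whereas the range of $p$ is unrestricted. Sequential acquisition of features is studied by Greiner, Grove and Roth (2002). To our knowledge, it has not been observed that nestedness makes regression as cheap to measure as classification.

**Notation.** We write $\|g\|^2=\mathbb E g(X)^2$ and $t_+=\max(t,0)$. The letter $C$ denotes an absolute constant. Proofs are in the Appendix.

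## 2 Three measurement problems

Let $X$ take values in $\mathcal X\subset\mathbb R^{d_1\times d_2}$, and let $S(\pi)=\{x\in\mathcal X:p(x)\ge\pi\}$. Measurements are made on a finite set of *units*. Measuring a set $J$ of units reveals a part $x_J$ of the matrix. We allow three choices.

- The units are entries, and $x_J$ lists their values.
- The units are rows and columns, and $x_J$ is the submatrix where the chosen rows and columns meet.
- The units are the nodes of a symmetric matrix, and $x_J$ is a principal submatrix.

A set $A\subset\mathcal X$ is *supported on* $J$ if membership of $x$ in $A$ depends only on $x_J$. Let $\mathcal S(r,s_1,s_2)$ be the classifiers of NLMP. These are the sets $\{x:\langle B,x\rangle+b\ge0\}$ where $B$ has rank at most $r$, at most $s_1$ nonzero rows and at most $s_2$ nonzero columns.

A *sequential rule* measures units one at a time. The next unit, the decision to stop and the output depend only on what has been seen. The rule has *budget* $s$ if it never measures more than $s$ units.

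*Exact evaluation.* The first problem involves no probability distribution.

**Question 1.** If every $S(\pi)$ is supported on at most $s$ units, what budget is needed to compute $p$?

*Crossing classifiers.* Let $A_1,\dots,A_H$ be classifiers for increasing levels. Their failure to be nested is measured by the *crossing mass*
$$\beta=\sum_{h=1}^{H-1}\mathbb P(X\in A_{h+1}\setminus A_h).$$

**Question 2.** How accurately can one rule with a small budget predict all $H$ classifiers?

*Regression.* Let $R_\pi(A)$ be the classification risk with weight $1-\pi$ on missed positives and $\pi$ on false positives. Its excess is
$$e_\pi(A)=R_\pi(A)-R_\pi(S(\pi))=\mathbb E\big[\,|p(X)-\pi|\,\mathbb 1\{X\in A\,\Delta\,S(\pi)\}\big].$$
For a family $\mathcal S$ of classifiers, put
$$\mathcal E(\mathcal S)=\int_0^1\inf_{A\in\mathcal S}e_\pi(A)\,d\pi .$$
With no limit on measurements, averaging the best classifiers gives squared error at most $2\mathcal E(\mathcal S)$ (Langford and Zadrozny, 2005).

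**Question 3.** What replaces this bound when the budget is that of one classifier, or of $k$ classifiers?

## 3 From sparse level sets to a single support

We need partial observations that agree on their overlap to be compatible.

**Assumption 1 (Gluing).** *If $x,x'\in\mathcal X$ and $x_{I\cap J}=x'_{I\cap J}$, then some $z\in\mathcal X$ has $z_I=x_I$ and $z_J=x'_J$.*

The assumption holds for all three kinds of units when the free entries range over a product set. It also holds for node units when $\mathcal X$ consists of all positive definite covariance matrices, or all positive definite correlation matrices. Indeed, take a Gaussian vector with the prescribed laws on $I$ and $J$, with these two blocks conditionally independent given their overlap, and with independent standard coordinates elsewhere. This is the simplest case of positive definite completion (Grone et al., 1984).

Call a level $\pi$ *proper* if $S(\pi)$ is neither empty nor all of $\mathcal X$.

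**Theorem 3.1 (Exact evaluation within one support).** *Suppose that Assumption 1 holds. Let $p:\mathcal X\to[0,1]$ be nonconstant, and let each $S(\pi)$ be supported on a set $J_\pi$.*

*(a) Some unit belongs to $J_\pi$ for every proper $\pi$.*

*(b) There is a sequential rule that outputs $p(x)$ for every $x$. On each input, all the units it measures lie in a single $J_\pi$.*

*(c) Suppose that the entries range over a product set and $S(\pi)=\{x:\langle B_\pi,x\rangle+b_\pi\ge0\}$ for all $\pi$. Then some entry of $B_\pi$ is nonzero, with the same sign, at all proper levels. In particular, $p$ is monotone in that entry.*

The rule in (b) repeatedly measures a unit shared by all undecided levels. For $\mathcal S(r,s_1,s_2)$ it sees at most an $s_1\times s_2$ submatrix. The submatrix must be allowed to depend on the subject, as the next example shows.

**Example 1 (Many active entries).** On $[0,1]^{1\times(m+1)}$, let
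$$p(x)=\frac1m\sum_{h=1}^m\mathbb 1\{mx_0+x_h\ge h\}.$$
The sets in the sum are nested, so each level set uses at most two entries. The function depends on all $m+1$ entries.

**Example 2 (No gluing).** Let $\mathcal X$ consist of the binary vectors $(1,\dots,1,0,\dots,0)$ of length $m$, and let $p$ be the mean of the entries. Each level set uses at most one entry, but computing $p$ requires $\log_2(m+1)$ entries. So Assumption 1 cannot be dropped.

For binary predictors, Theorem 3.1 also bounds the total number of variables that can matter.

**Corollary 3.2 (Number of active rows).** *Let $\mathcal X=\{0,1\}^{d_1\times d_2}$. If every level set is supported on at most $s_1$ rows and $s_2\ge1$ columns, then $p$ depends on at most*
$$\frac{2^{s_1s_2}-1}{2^{s_2}-1}$$
*rows. If every level set is supported on at most $s$ entries, then $p$ depends on at most $2^s-1$ entries. When $d_1,d_2$ are large enough, both bounds are attained with rank-one linear classifiers.*

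## 4 Sequential aggregation of crossing classifiers

We now replace gluing by its probabilistic counterpart. Write $\mathbb E_J=\mathbb E(\,\cdot\mid X_J)$.

**Assumption 2 (Conditional independence).** *For all $I$ and $J$, the variables $X_I$ and $X_J$ are conditionally independent given $X_{I\cap J}$. Equivalently, $\mathbb E_I\mathbb E_J=\mathbb E_{I\cap J}$.*

The assumption holds when the free entries are independent, with arbitrary marginal laws. It also holds for node units when $X$ is the Gram matrix of independent vectors with orthogonally invariant laws. To see this, condition on the vectors indexed by $I\cap J$. Then $X_I$ and $X_J$ are independent, and their conditional laws depend on those vectors only through their Gram matrix. This case includes the uniform law on $d\times d$ correlation matrices, which arises from uniform unit vectors in $\mathbb R^{d+1}$. The condition is a form of the hyper Markov property of Dawid and Lauritzen (1993).

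**Theorem 4.1 (Accuracy for crossing classifiers).** *Suppose that Assumption 2 holds. Let $A_1,\dots,A_H$ be measurable sets with crossing mass $\beta$, supported on sets $J_1,\dots,J_H$ of size at most $s$.*

*(a) There is a sequential rule with outputs $\hat a_1,\dots,\hat a_H\in\{0,1\}$ such that*
$$\max_h\mathbb P\big(\hat a_h\ne\mathbb 1_{A_h}(X)\big)\le\sqrt\beta .$$
*On each input, all the units it measures lie in a single $J_h$.*

*(b) With budget $2s$, the bound can be replaced by $2\beta$.*

*(c) For every $s\ge1$ and $0<\beta\le1/4$, there is an example with independent entries as units in which every rule of budget $2s-1$ has maximum error at least $\sqrt\beta/2$.*

The rules stop tracking a classifier once its conditional uncertainty is small relative to the conditional crossing mass. That mass is a martingale, so the errors do not accumulate over successive measurements. This is why the bounds depend on $\beta$ alone.

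## 5 Matrix regression under a measurement budget

### 5.1 From classification risk to regression risk

Two classifiers at different levels cannot cross without one of them incurring excess risk. Combining this observation with Theorem 4.1 gives our main statistical result.

**Theorem 5.1 (Regression via weighted classification, with a budget).** *Suppose that Assumption 2 holds. Let $\mathcal J$ be a family of sets of at most $s$ units, and let each classifier in $\mathcal S$ be supported on a member of $\mathcal J$. Let $p$ be any regression function with $\mathcal E(\mathcal S)\le\varepsilon$, where $0<\varepsilon\le1$. For every integer $k\ge1$, there is a sequential rule of budget $ks$ whose output $g$ satisfies*
$$\|g-p\|^2\le25k^2\,\varepsilon^{k/(k+2)}.$$
*When $k=1$, the measured units always lie in a single member of $\mathcal J$.*

No margin or smoothness condition is needed. For $\mathcal S(r,s_1,s_2)$, one $s_1\times s_2$ submatrix gives error at most $25\varepsilon^{1/3}$. The cube root is unavoidable, even for linear classifiers.

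**Theorem 5.2 (Lower bounds).** *In both parts, the predictor is a row vector with independent entries, and the units are its entries.*

*(a) For $0<\varepsilon\le4^{-6}$, there is a distribution with $\mathcal E(\mathcal S(1,1,3))\le\varepsilon$ under which every rule of budget $3$ has*
$$\|g-p\|^2\ge\varepsilon^{1/3}/288 .$$

*(b) For $k\ge1$ and $0<\varepsilon\le1$, there is a distribution with $\mathcal E(\mathcal S(1,1,1))\le\varepsilon$ under which every rule of budget $k$ has*
$$\|g-p\|^2\ge\frac{\varepsilon^{k/(k+1)}}{11(k+1)^2}.$$

Thus every exponent below one is available at a fixed multiple of the classification budget, but no fixed multiple gives the linear bound in general.

### 5.2 Estimation from a finite sample

Suppose that $n\ge2$ independent training pairs are fully observed, and that the budget applies to the test predictor. Let $d=\max(d_1,d_2)$, $r,s_1,s_2\ge1$, and
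$$\Lambda=(s_1+s_2)(r\log n+\log d).$$

**Theorem 5.3 (Accuracy of prediction from one submatrix).** *Let $\mathcal S=\mathcal S(r,s_1,s_2)$. Assume either of the following.*

*(a) $\mathcal X$ is a product set and every $S(\pi)$ belongs to $\mathcal S$. The law of $X$ is arbitrary and unknown.*

*(b) The entries of $X$ are independent with known laws. The function $p$ is arbitrary.*

*Then there is an estimator $\hat p$, computed by a sequential rule that sees at most an $s_1\times s_2$ submatrix, such that*
$$\mathbb E\|\hat p-p\|^2\le C\Big\{\underbrace{(\Lambda/n)^{2/3}}_{\text{statistical error}}+\underbrace{\mathcal E(\mathcal S)^{1/3}}_{\text{approximation error}}\Big\}.$$
*In case (a) the second term is zero.*

The statistical term comes from a standard argument. Up to logarithms, its square root is the $L_1$ rate of Lee et al. (2021) at their smoothness parameter $\alpha=1$. The new point is that this rate survives the restriction to one submatrix. The cube root affects only the approximation error.

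## 6 Discussion

On a product domain, letting the support vary with the level enlarges the set of variables used across a population, but not the number needed for one subject. The shared units also give an order in which to measure them.

Three questions remain open. First, for $k\ge2$ we have not determined the exact exponent between $k/(k+2)$ and $k/(k+1)$. Second, Assumption 2 is restrictive. Theorem 5.1 extends, with an extra factor $\kappa^2$, to laws whose density relative to a law satisfying it lies in $[1/\kappa,\kappa]$. We do not know how much more dependence can be allowed. Third, the estimators in Theorem 5.3 use exhaustive search, and we make no claim about their computational cost.

## Appendix: Proofs

### A.1 Proof of Theorem 3.1

The first step iterates the elimination of unshared variables behind Craig's (1957) interpolation theorem.

Let $\pi_1>\dots>\pi_m$, let $x\in S(\pi_1)$, and put $K_j=J_{\pi_1}\cap\dots\cap J_{\pi_j}$. We claim that, for $z\in\mathcal X$,
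$$z_{K_j}=x_{K_j}\quad\Longrightarrow\quad z\in S(\pi_j).\tag{1}$$
For $j=1$ this is the definition of support. Suppose that it holds for $j$, and let $z$ agree with $x$ on $K_{j+1}$. Assumption 1 gives a point $w$ that agrees with $x$ on $K_j$ and with $z$ on $J_{\pi_{j+1}}$. Then $w\in S(\pi_j)\subset S(\pi_{j+1})$, and hence $z\in S(\pi_{j+1})$. This proves (1).

Suppose now that the units in $I$ have been measured. Let $D$ be the set of predictors consistent with the observations. Call $\pi$ *undecided* if $D$ meets both $S(\pi)$ and its complement.

If there are undecided levels, their supports share a unit outside $I$. Otherwise, since there are finitely many units, some undecided levels $\pi_1>\dots>\pi_m$ have $K_m\subset I$. Applying (1) with $x\in D\cap S(\pi_1)$ gives $D\subset S(\pi_m)$, a contradiction. The case $I=\varnothing$ proves (a).

For (b), measure such a unit and repeat until no level is undecided. Then $p$ is constant on $D$, and the rule outputs that constant. A level undecided just before the last measurement was undecided at every earlier step. Its support therefore contains every measured unit.

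Suppose that (c) fails. Then for every entry $e$ and sign $\sigma$, some proper level has $\sigma B_{\pi,e}\ge0$. Choose one level for each $(e,\sigma)$, and list the chosen levels as $\pi_1>\dots>\pi_m$. Take $x\in S(\pi_1)$ and $x'\notin S(\pi_m)$. At step $j$, replace $x_e$ by $x'_e$ in every entry not yet replaced for which $B_{\pi_j,e}(x'_e-x_e)\ge0$. After step $j$ the current point lies in $S(\pi_j)$. After step $m$ it equals $x'$, a contradiction. Finally, every level set is preserved by moving the entry found in (c) in the direction of its sign, so $p$ is monotone in it. ∎

### A.2 Proof of Corollary 3.2

Apply Theorem 3.1(b) with row and column units. Consider the states in which the rule is about to select its $(j+1)$st row. The sets of inputs leading to these states are disjoint, and each is obtained by fixing at most $js_2$ binary entries. So there are at most $2^{js_2}$ such states. A row that is never selected cannot affect $p$. Summing over $0\le j<s_1$ gives the first bound. With entry units, the same count gives $\sum_{j<s}2^j$.

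For equality, let $q=2^{s_2}$, and read the first $s_2$ entries of row $i$ as a binary number $\delta_i(x)\in\{0,\dots,q-1\}$. Take a complete $q$-ary tree of depth $s_1$, and assign a different row to each internal vertex. Starting from the root, use the digit of the current row to choose the next vertex. Let $p(x)$ be the base-$q$ fraction formed by the $s_1$ digits encountered. Every assigned row affects $p$.

It suffices to consider levels $\pi=\sum_{j\le s_1}c_jq^{-j}$. Let $i_1,\dots,i_{s_1}$ be the rows on the path with digits $c_1,\dots,c_{s_1}$. By comparing at the first digit where $x$ leaves this path, we get
$$p(x)\ge\pi\iff\sum_jq^{-j}\delta_{i_j}(x)\ge\pi .$$
The right side is a linear classifier of rank one on $s_1$ rows and $s_2$ columns. Taking $s_1=s$ and $s_2=1$ attains the second bound. ∎

### A.3 Proof of Theorem 4.1

Define
$$N=\sum_{h<H}\mathbb 1_{A_{h+1}\setminus A_h},\qquad b^I=\mathbb E_IN,\qquad q_h^I=\mathbb E_I\mathbb 1_{A_h}.$$
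Thus $\mathbb EN=\beta$. The following hybrid argument is a quantitative form of (1).

**Lemma 1.** *If $h_1>\dots>h_m$ and $J_{h_1}\cap\dots\cap J_{h_m}\subset I$, then almost surely*
$$q^I_{h_1}\,(1-q^I_{h_m})\le b^I .$$

*Proof.* Put $K_j=J_{h_j}\cup I$ and $f_j=\mathbb E_{K_j}\cdots\mathbb E_{K_1}\mathbb 1_{A_{h_1}}$, so that $0\le f_j\le1$. Since $\bigcap_jK_j=I$, Assumption 2 gives $f_m=q^I_{h_1}$.

Let $\theta_j=\mathbb E_I[f_j\mathbb 1_{A_{h_j}^c}]$. Then $\theta_1=0$ and $\theta_m=q^I_{h_1}(1-q^I_{h_m})$. The set $A_{h_{j+1}}$ is supported on $K_{j+1}\supset I$, so
$$\theta_{j+1}=\mathbb E_I\big[f_j\mathbb 1_{A_{h_{j+1}}^c}\big]\le\theta_j+\mathbb E_I\mathbb 1_{A_{h_j}\setminus A_{h_{j+1}}}.$$
A point of $A_{h_j}\setminus A_{h_{j+1}}$ lies in $A_{h+1}\setminus A_h$ for some $h_{j+1}\le h<h_j$. These ranges of $h$ are disjoint. Summing over $j$ gives $\theta_m\le b^I$. ∎

**The rules.** Let $\phi(t)=\sqrt t$ in part (a), and $\phi(t)=2t$ in part (b). Initially all indices are open. When the measured set is $I$, close every open $h$ with
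$$\min(q_h^I,1-q_h^I)\le\phi(b^I),$$
and fix its guess as $\hat a_h=\mathbb 1\{q_h^I>1/2\}$. Closed indices are never reopened. Stop when all are closed. There are finitely many instances of Lemma 1. On the null set where one of them fails at the current $I$, stop with arbitrary guesses.

In part (a), any open $h,h'$ satisfy $q_h^I(1-q_{h'}^I)>b^I$. By Lemma 1, the open supports share a unit outside $I$. Measure it and repeat. An index that is open at the last measurement has a support containing every measured unit.

In part (b), divide the open indices into those with $q^I_h\le1/2$ and those with $q^I_h>1/2$. Within either group, $q_h^I(1-q_{h'}^I)>b^I$. So each nonempty group shares a unit outside $I$. Measure these one or two units and repeat. Every round uses a new unit from every open support. Hence there are at most $s$ rounds.

**The error.** Let $G_I$ be the event that $h$ is closed when the measured set is $I$. These events are disjoint, and $G_I$ is determined by $X_I$. Since $\phi$ is increasing and concave with $\phi(0)=0$,
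$$
\begin{aligned}
\mathbb P(\hat a_h\ne\mathbb 1_{A_h})
&=\sum_I\mathbb E\big[\mathbb 1_{G_I}\min(q_h^I,1-q_h^I)\big]\\
&\le\phi\Big(\sum_I\mathbb E[\mathbb 1_{G_I}b^I]\Big)
=\phi\Big(\sum_I\mathbb E[\mathbb 1_{G_I}N]\Big)\le\phi(\beta).
\end{aligned}\tag{2}
$$
This proves (a) and (b).

For (c), take two disjoint blocks of $s$ independent uniform entries on $[0,1]$. Let $F_i$ be the event that the sum of block $i$, modulo one, is less than $\sqrt\beta$. The sets $A_1=F_1^c$ and $A_2=F_2$ have crossing mass $\beta$. A rule of budget $2s-1$ always leaves some block incomplete. Given the observations, that block's event has probability $\sqrt\beta\le1/2$. The two error probabilities therefore sum to at least $\sqrt\beta$. ∎

**Remark 1.** Either rule may be started after another sequential rule, which selects a list of at most $M$ indices to be open. It then uses at most $s$, respectively $2s$, further units, and makes at most $M\phi(\beta)$ wrong guesses in expectation. To see this, apply (2) to the $i$th member of the list, using the disjoint events "the $i$th member is $h$ and is closed at $I$". Each of these is determined by $X_I$.

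### A.4 Proof of Theorem 5.1

We may enlarge $\mathcal S$ to all measurable sets supported on members of $\mathcal J$. The infimum of $e_t$ is then attained, by a set $A(t)=\{\mathbb E_Jp\ge t\}$ for some $J\in\mathcal J$. Put
$$\ell_t=|p-t|\,\mathbb 1_{A(t)\Delta S(t)}.$$

**Grids.** Let $0<\lambda\le1$. Averaging over the offset $o\in(0,\lambda)$ gives a grid $\Pi=(o+\lambda\mathbb Z)\cap(0,1)$ with
$$\lambda\sum_{t\in\Pi}\mathbb E\ell_t\le\varepsilon .\tag{3}$$
On $A(t+\lambda)\setminus A(t)$ we have $\ell_t+\ell_{t+\lambda}=(p-t)_++(t+\lambda-p)_+\ge\lambda$. So the classifiers on this grid have crossing mass
$$\beta\le2\varepsilon/\lambda^2.\tag{4}$$

**One stage.** Suppose that earlier measurements have produced a closed interval $W\subset[0,1]$ of length at most $L$, where $L\ge\lambda$ is deterministic. Let $t_1<\dots<t_M$ be the grid points in its interior, so that $M\le2L/\lambda$. They cut $W$ into closed cells $V_0,\dots,V_M$, each of length at most $\lambda$.

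Use Remark 1 to guess the $M$ classifiers. If $c$ of the guesses equal one, the new interval is $W'=V_c$. Let $p_W$ be the point of $W$ nearest to $p(X)$. Since $W'\subset W$, we have $|p_W-p_{W'}|=\operatorname{dist}(p_W,W')$. We show that
$$\|p_W-p_{W'}\|\le\sqrt{2\varepsilon}+2L\sqrt{\phi(2\varepsilon/\lambda^2)}.\tag{5}$$

Let $\bar c=\#\{i:X\in A(t_i)\}$ and $c^*=\#\{i:t_i\le p(X)\}$. Then $p_W\in V_{c^*}$, and
$$\operatorname{dist}(p_W,V_c)\le\operatorname{dist}(p_W,V_{\bar c})+\lambda|c-\bar c|.\tag{6}$$

For the first term we follow Langford and Zadrozny (2005). Suppose that $\bar c>c^*$. Then $p\le p_W$, and at least $\bar c-c^*$ classifiers with index above $c^*$ accept $X$. Hence
$$
\lambda\sum_{t\in\Pi}\ell_t\ \ge\ \lambda\sum_{i=c^*+1}^{\bar c}(t_i-p_W)\ \ge\ \int_{p_W}^{t_{\bar c}}(t-p_W)\,dt\ =\ \tfrac12\operatorname{dist}(p_W,V_{\bar c})^2 .
$$
The case $\bar c<c^*$ is symmetric, and the distance is zero when $\bar c=c^*$. By (3), the first term of (6) has norm at most $\sqrt{2\varepsilon}$.

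For the second term, $(c-\bar c)^2$ is at most $2L/\lambda$ times the number of wrong guesses. Remark 1 gives $\mathbb E(c-\bar c)^2\le(2L/\lambda)^2\phi(\beta)$. Together with (4), this proves (5).

**Choice of stages.** Let $\rho=\varepsilon^{1/(k+2)}$, and start from $W=[0,1]$. For $j=1,\dots,\lfloor k/2\rfloor$, run a stage of budget $2s$ with $L=\rho^{j-1}$ and $\lambda=\rho^j$. For each such stage, the right side of (5) is at most $(\sqrt2+4)\rho^{k/2}$.

If $k$ is odd, finish with a stage of budget $s$, using $L=\rho^{(k-1)/2}$ and $\lambda=\rho^{k/2}$. For this stage, the right side of (5) is at most $(\sqrt2+2^{5/4})\rho^{k/2}$.

The total budget is $ks$, and the last interval has length at most $\rho^{k/2}$. Its midpoint $g$ satisfies
$$\|g-p\|\le\Big(\tfrac12+6\lfloor k/2\rfloor+4\cdot\mathbb 1\{k\text{ odd}\}\Big)\rho^{k/2}\le5k\rho^{k/2}.$$
When $k=1$, only the rule of Theorem 4.1(a) is used, so the measured units lie in one support. ∎

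### A.5 Proof of Theorem 5.2

Suppose that $x$ and $x'$ differ only in an entry that the rule does not measure on input $x$. Then $g(x)=g(x')$, and so
$$\|g-p\|^2\ge\tfrac12\min\{\mathbb P(X=x),\mathbb P(X=x')\}\,\{p(x)-p(x')\}^2.\tag{7}$$

**(a)** Let $\lambda=\varepsilon^{1/6}\le1/4$ and $\eta=\lambda^2$. Take $X=(u,v,a,b)$ with independent entries. The entries $a$ and $b$ are fair bits. With probability $\eta$ we set $u=2$, and otherwise $u$ is a fair bit. With probability $\eta$ we set $v=-1$, and otherwise $v$ is a fair bit. Define
$$
\begin{aligned}
A_1&=\{v+a+b\ge0\},&A_2&=\{u+2v+b\ge1\},\\
A_3&=\{2u+v+a\ge4\},&A_4&=\{u+a+b\ge4\}.
\end{aligned}
$$
Substitution shows that $A_4\subset A_2\cap A_3$, that $A_2\cup A_3\subset A_1$, and that $A_3\setminus A_2=\{(2,-1,1,0)\}$. Set
$$p=(\tfrac12-\lambda)(\mathbb 1_{A_1}+\mathbb 1_{A_4})+\lambda(\mathbb 1_{A_2}+\mathbb 1_{A_3}).$$

The proper level sets are $A_1$, $A_2\cup A_3$, $A_2\cap A_3$ and $A_4$. Approximate the middle two by $A_2$ and $A_3$. Errors occur only for $|\pi-1/2|\le\lambda$, at a single point of probability $\eta^2/4$ where $p=1/2$. Thus $\mathcal E\le\eta^2\lambda^2/4\le\varepsilon$.

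According to the first entry that the rule measures, choose $x$ from the table. On that input, one of the other three entries is left unmeasured. Change it as indicated to obtain $x'$.

| First entry | $x$ | Change | $p(x)$ | $p(x')$ |
|---|---|---|---|---|
| $v$ | $(2,0,1,1)$ | subtract 1 | $1$ | at most $1/2+\lambda$ |
| $u$ | $(0,-1,0,0)$ | add 1 | $0$ | at least $1/2-\lambda$ |
| $b$ | $(1,1,1,0)$ | subtract 1 | $1/2+\lambda$ | $1/2$ |
| $a$ | $(0,0,0,0)$ | add 1 | $1/2-\lambda$ | $1/2$ |

In the first two cases, both points have probability at least $\eta/9$, and the values differ by at least $1/4$. In the last two, both have probability at least $1/20$, and the values differ by $\lambda$. In every case (7) gives at least $\lambda^2/288$.

**(b)** Let $\rho=\varepsilon^{1/(k+1)}$ and $\gamma=(k+1)^{-2}$. For $i=0,\dots,k$, put
$$w_i=\rho^{\lfloor i/2\rfloor},\qquad\eta_i=\gamma\rho^k/w_i^2\le\gamma,$$
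and let the $X_i$ be independent Bernoulli$(\eta_i)$ variables. Set $p=\{1+(-1)^iw_i\}/2$ when $i$ is the least index with $X_i=1$, and set $p(0)=1/2$.

Let $0<t<1$. At level $(1+t)/2$, use the classifier $\{X_j=1\}$, where $j$ is the largest even index with $w_j\ge t$. At level $(1-t)/2$, use $\{X_j=0\}$, where $j$ is the largest odd index with $w_j>t$. The levels that use $j$ have total length at most $w_j$.

Such a classifier errs only if the least index $i$ with $X_i=1$ is smaller than $j$, and then $|p-\pi|\le w_i$. There are two cases.

- If $\lfloor i/2\rfloor<\lfloor j/2\rfloor$, the pair $(i,j)$ contributes at most $w_jw_i\eta_i\le\gamma\rho^{k+1}$ to $\mathcal E$.
- Otherwise $j=i+1$ is odd, so $\eta_j\le\rho$, and an error also requires $X_j=1$. The contribution is at most $w_i^2\eta_i\eta_j\le\gamma\rho^{k+1}$.

Summing over pairs gives $\mathcal E\le\varepsilon$.

On input $0$, a rule of budget $k$ leaves some entry $i$ unmeasured. Both $0$ and the $i$th unit vector have probability at least $\eta_i(1-k\gamma)\ge3\eta_i/4$. Their values differ by $w_i/2$. By (7), the error is at least $3\gamma\rho^k/32$. ∎

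### A.6 Proof of Theorem 5.3

We may assume that $\Lambda\le n$. We use two standard facts.

First, let $\mathcal G$ be a class of $[0,1]$-valued functions with at most $\Gamma$ restrictions to any $n$ points. Least squares over $\mathcal G$, with response $\mathbb 1\{y=1\}$, satisfies
$$\mathbb E\|\hat p-p\|^2\le2\inf_{g\in\mathcal G}\|g-p\|^2+C\log(e\Gamma)/n.\tag{8}$$
This follows by integrating the tail bound in Theorem 11.4 of Györfi et al. (2002).

Second, $m$ quadratic polynomials in $\nu$ variables have at most $(Cm)^\nu$ sign patterns (Warren, 1968; Pollack and Roy, 1993). For a fixed support, factor $B$ into two matrices with $r$ columns and take $\nu=r(s_1+s_2)+1$. There are at most $d^{s_1+s_2}$ maximal supports. So $\mathcal S$ has at most $e^{C\Lambda}$ restrictions to $n$ points. Put $H_0=\lceil(n/\Lambda)^{1/3}\rceil$.

**(a)** Let $\mathcal G$ consist of the functions $H_0^{-1}\sum_{h\le H_0}\mathbb 1_{A_h}$ with $A_1\supset\dots\supset A_{H_0}$ in $\mathcal S$. By Theorem 3.1, each can be computed from one submatrix. The class contains $\lfloor H_0p\rfloor/H_0$, and $\log\Gamma\le CH_0\Lambda$. Now apply (8).

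**(b)** Let $\delta=n^{-2}$. Suppose that $T$ classifiers with a common support pairwise disagree with probability at least $\delta$. By a union bound, some $m=\lceil2\delta^{-1}\log T\rceil$ points distinguish all of them. Hence $T\le(Cm)^\nu$, which gives $\log T\le C\nu\log n$. So $\mathcal S$ has a $\delta$-net $\mathcal S_0\subset\mathcal S$ with $\log|\mathcal S_0|\le C\Lambda$ and
$$\mathcal E(\mathcal S_0)\le\varepsilon:=\mathcal E(\mathcal S)+n^{-2}\le1 .$$

For every $H\le H_0$ and every sequence in $\mathcal S_0^H$, include in $\mathcal G$ the average of the $H$ guesses from Theorem 4.1(a). Each member uses one submatrix, and $\log|\mathcal G|\le CH_0\Lambda$.

Apply one stage of Section A.4, with the best classifiers in $\mathcal S_0$, with $W=[0,1]$, and with $\lambda=1/H$. The grid has $H$ points, and the cell $V_c$ contains $c/H$. By (5), some $g\in\mathcal G$ has
$$\|g-p\|\le H^{-1}+\sqrt{2\varepsilon}+2(2\varepsilon)^{1/4}H^{1/2}.$$
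Taking $H=\min(H_0,\lceil\varepsilon^{-1/6}\rceil)$ gives $\|g-p\|^2\le C(H_0^{-2}+\varepsilon^{1/3})$. The result follows from (8). ∎

## References

Blum, M. and Impagliazzo, R. (1987). Generic oracles and oracle classes. *FOCS*.

Chiarelli, J., Hatami, P. and Saks, M. (2020). An asymptotically tight bound on the number of relevant variables in a bounded degree Boolean function. *Combinatorica* 40.

Craig, W. (1957). Three uses of the Herbrand–Gentzen theorem in relating model theory and proof theory. *Journal of Symbolic Logic* 22.

Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Annals of Statistics* 21.

Dinur, I., Filmus, Y. and Harsha, P. (2017). Sparse juntas on the biased hypercube. arXiv:1711.09428.

Greiner, R., Grove, A. J. and Roth, D. (2002). Learning cost-sensitive active classifiers. *Artificial Intelligence* 139.

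Grone, R., Johnson, C. R., Sá, E. M. and Wolkowicz, H. (1984). Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications* 58.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Kalai, A. T. (2007). Learning nested halfspaces and uphill decision trees. *COLT*.

Langford, J. and Zadrozny, B. (2005). Estimating class membership probabilities using classifier learners. *AISTATS*.

Lee, C., Li, L., Zhang, H. H. and Wang, M. (2021). Nonparametric trace regression in high dimensions via sign series representation. arXiv:2105.01783.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity* 4.

NLMP. Nonparametric learning with matrix-valued predictors in high dimensions. Manuscript.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences* 316.

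Smyth, C. (2002). Reimer's inequality and Tardos' conjecture. *STOC*.

Wang, J., Shen, X. and Liu, Y. (2008). Probability estimation for large-margin classifiers. *Biometrika* 95.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133.
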